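# Fourier Series Pattern Recognition Procedures That Are Consistent for All Class Densities

Claude

*Autonomous unpublished manuscript*

Abstract—**The orthogonal series classification procedure is studied for the trigonometric system on the $p$-dimensional cube. The frequencies used with $n$ observations form an arbitrary nonrandom symmetric set, common to all classes. These sets exhaust $\mathbb Z^p$ and have $o(n)$ elements. The procedure is Bayes risk consistent for all class densities if and only if $p=1$ and the indicators of the sets are signed sums of a bounded number of arithmetic progressions. In every other case there is a problem with Bayes risk zero on which the upper limit of the expected risk is at least $1/2$. The proof rests on a structure theorem: a finitely supported integer-valued Fourier multiplier has bounded weak $(1,1)$ norm exactly when it is a signed sum of boundedly many progressions. It also follows that, for $p\ge2$, no choice of finite partial sums makes the Fourier series of every integrable function converge to it in measure.**

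## I. Introduction

Greblicki [8] derived Bayes risk consistent procedures from kernel, nearest neighbor, and orthogonal series estimates of the class densities. For the nearest neighbor and moving window procedures no condition on the densities is needed, as Stone [22] and Devroye and Wagner [3] showed. For orthogonal series, Van Ryzin [24] and Greblicki [8] assume square integrability. Later results on Fourier series procedures [9], [2, Ch. 17] also restrict the densities.

On an interval, with the frequencies in their natural order, the restriction is removed by Kolmogorov's theorem on convergence in measure [14]. In several dimensions there is no natural order. Getsadze [6] and Konyagin [15] showed that partial sums over squares can diverge in measure. For discs this follows from theorems of Fefferman [5] and Stein [21]. These results depend on the shape of the summation region, whereas the procedure of [8] permits any enumeration of the system. We know of no earlier result that covers arbitrary sets of frequencies.

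We determine all the sets that work. Theorem 5 describes the finite sets for which Kolmogorov's inequality holds with a given constant. It is a weak type counterpart, for finite sets, of Cohen's idempotent theorem [1]. Theorem 6 applies it to convergence in measure, and Theorems 7 and 8 apply it to pattern recognition. In particular, for $p\geq2$ no ordering of the frequencies gives consistency for all class densities.

## II. Preliminaries

Identify $[0,1)^p$ with the torus $\mathbb T^p$, let $\mu$ be Lebesgue measure on it, and put $e(t)=e^{2\pi it}$. The class $i\in\{1,\dots,M\}$, $M\geq 2$, has prior probability $p_i$ and density $f_i$ on $\mathbb T^p$. Among $n$ independent labeled observations, let $X^i_1,\dots,X^i_{N_i}$ be those of class $i$. The error probability of a decision function $\psi$ is $R(\psi)$, and its minimum is $R^*$. A procedure $\{\psi_n\}$ is Bayes risk consistent if $ER(\psi_n)\to R^*$.

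Finite sets $\Lambda_n\subset\mathbb Z^p$ *exhaust* $\mathbb Z^p$ if each point belongs to all but finitely many of them. For the procedures we assume that

$$\Lambda_n=-\Lambda_n,\qquad \{\Lambda_n\}\text{ exhausts }\mathbb Z^p,\qquad |\Lambda_n|/n\to0. \tag{1}$$

Symmetry means that the sine and cosine of a frequency are kept together. Put $D_n(x)=\sum_{k\in\Lambda_n}e(k\cdot x)$. The modified series procedure of [8] chooses a class maximizing

$$\frac1n\sum_{j=1}^{N_i}D_n(x-X_j^i). \tag{2}$$

The original procedure has $D_{N_i}$ in place of $D_n$.

For a finitely supported $m$ on $\mathbb Z^p$, write $\hat m(x)=\sum_km(k)e(k\cdot x)$ and $S_mf=\hat m*f$. The weak $(1,1)$ norm $w=w(m)$ is the least constant such that

$$\mu\{|S_mf|>s\}\le w\|f\|_1/s\quad\text{for all }f\in L^1,\ s>0.$$

For a set $\Lambda$ we use the same notation with $m=1_\Lambda$. Testing on characters and on Fejér kernels, and then integrating the tail bound, gives

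$$|m|\le w,\qquad \mu\{|\hat m|>s\}\le \frac ws,\qquad \int_{\{|\hat m|\le s\}}|\hat m|^2d\mu\le2ws. \tag{3}$$

A *progression* with difference $d\ne0$ is a set $\{b+jd:0\le j<L\}$. A *signed sum of $K$ progressions* is a function $\sum_{i\le K}\pm1_{P_i}$, where the $P_i$ are progressions. Kolmogorov's inequality bounds $w$ uniformly over intervals of $\mathbb Z$. Modulation and the measure preserving map $x\mapsto d\cdot x$ extend the bound to progressions. A signed sum of $K$ progressions therefore has

$$w\le CK^2. \tag{4}$$

Throughout, $c$ and $C$ are positive absolute constants.

We also need $L^q$ multiplier norms. For a function $F$ on an abelian group $A$, let $\|F\|_{(q)}$ be the supremum, over $r$ and $x,a_1,\dots,a_r\in A$, of the norm of

$$k\mapsto F(x+k_1a_1+\dots+k_ra_r)$$

as a multiplier of trigonometric polynomials in $L^q(\mathbb T^r)$. For $A=\mathbb Z^p$ this is the usual multiplier norm, by the homomorphism theorem [4, App. B]. For $q=1$ it is the Fourier–Stieltjes norm on the discrete group $A$. Put

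$$\kappa(F)=\sup_{1<q\le3/2}(q-1)\|F\|_{(q)}.$$

Marcinkiewicz interpolation gives $\kappa(m)\le Cw(m)$. Also $|F|\le2\kappa(F)$ and $\kappa(FF')\le\kappa(F)\|F'\|_{(1)}$.

A bound on $\|F\|_{(q)}$ or $\kappa(F)$ consists of closed convex conditions, each involving finitely many values of $F$. It is preserved by translation, composition with homomorphisms, averaging, and pointwise limits. For continuous $F$ it passes from a dense subgroup to the whole group. We use these facts without further comment.

If $Y$ is supported in $[-V,V]^2\cap\mathbb Z^2$, $V\ge8$, then

$$\|\hat Y\|_1\le C\kappa(Y)\log V. \tag{5}$$

To see this, apply $S_Y$ to the de la Vallée Poussin kernel of the square. Its $L^q$ norm is at most $C$ for $q=1+1/\log V$.

The next three theorems are known.

*Theorem 1 (McGehee, Pigno, and Smith [18]):* For integers $k_1<\dots<k_L$ and complex numbers $c_l$,

$$\sum_l\frac{|c_l|}l\le C\int_0^1\Big|\sum_lc_le(k_lt)\Big|dt.$$

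*Theorem 2 (Green and Sanders [10]):* An integer-valued function $F$ on an abelian group with $\|F\|_{(1)}\le v$ is a signed sum of at most $L(v)$ indicators of cosets.

The theorem is stated in [10] for indicator functions. The indicators of the level sets of $F$ are polynomials in $F$, which gives the form above.

*Theorem 3 (see [23, Chs. 2, 5, 6]):* Let $A\subset\mathbb Z^p$ be finite.

a) (Balog–Szemerédi–Gowers and Plünnecke–Ruzsa.) If $a_1+a_2=a_3+a_4$ has at least $\delta|A|^3$ solutions in $A$, there is $Q\subset A$ with $|Q|\ge c_\delta|A|$ and $|lQ-lQ|\le C_{\delta,l}|A|$ for all $l$. Here $lQ$ is the $l$-fold sumset.

b) (Freiman.) If $|A+A|\le3|A|-4$, then $A$ lies in a progression with at most $|A+A|-|A|+1$ terms.

## III. Integer-Valued Multipliers on Continuous Groups

We first treat the functions that will arise as limits of large finite sets.

*Lemma 1:* Let $A$ be a subgroup of a locally compact abelian group $G$. Let $u=u_1+\dots+u_L$ on $A$, where each $u_i$ is invariant under a subgroup $\Phi_i\subset A$ that is not relatively compact in $G$. If $u$ vanishes at infinity in $G$, then $u=0$.

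*Proof:* For $a\in\Phi_L$, the function $u(\cdot+a)-u$ satisfies the hypothesis with $L-1$ terms. By induction it is zero. Thus $u$ is $\Phi_L$-invariant and vanishes at infinity. ■

*Lemma 2:* Let $F:\mathbb R\to\mathbb Z$ be the $L^2$ limit of continuous functions with $\kappa\le\kappa_0$. Then $F$ agrees almost everywhere with a step function having finitely many jumps in each bounded interval.

*Proof:* A subsequence converges almost everywhere. Hence $F$ is essentially bounded and, for any $a\in\mathbb R^r$,

$$\kappa\big(k\mapsto F(x+k\cdot a)\big)\le\kappa_0\quad\text{for almost every }x. \tag{6}$$

Let $Z$ be the closed set of points having no neighborhood on which $F$ is almost everywhere constant.

*Step 1: $Z$ is nowhere dense.* This is a case of the phenomenon found by Lebedev and Olevskii [17]; we include a proof. Call a set *thick* in an interval if it meets every subinterval in positive measure. Inside a given interval choose a subinterval $I_0$ on which $F$ has the fewest essential values. Each of these values is taken on a set thick in $I_0$. Suppose there are two of them, $\alpha\ne\beta$.

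We claim that for each $r$ there are $a\in\mathbb R^r$ and an interval $I_r$ such that, for every $\sigma:\{0,1\}^r\to\{\alpha,\beta\}$, the set

$$E_\sigma=\{x:F(x+k\cdot a)=\sigma(k)\text{ for all }k\in\{0,1\}^r\}$$

is thick in $I_r$. Given this for $r$, let $I_{r+1}$ be the middle third of $I_r$. For a rational interval $I\subset I_{r+1}$, the measure of $I\cap E_\sigma\cap(E_{\sigma'}-t)$ is continuous in $t$. Its integral over any subinterval of $\{|t|<|I_{r+1}|\}$ is positive, so it is positive on a dense open set of such $t$. Baire's theorem gives one $t=a_{r+1}$ that serves all $I,\sigma,\sigma'$. This proves the claim.

Apply the multiplier in (6), with $x\in E_\sigma$, to $\prod_{i\le r}(1+e(y_i))$. By Khintchine's inequality, the image has $L^{3/2}$ norm at least $c2^{r/2}$ for some $\sigma$. The polynomial itself has norm $\|1+e(\cdot)\|_{3/2}^r$, and $\|1+e(\cdot)\|_{3/2}<\sqrt2$. For large $r$ this contradicts (6). Hence $F$ is constant on $I_0$.

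*Step 2: $Z$ is locally finite.* Take $a<b$ outside $Z$ and put $Z_0=Z\cap[a,b]$. Multiply $F$ by a smooth compactly supported function that equals 1 on $[a,b]$ and whose support meets $Z$ only in $Z_0$. The product $F_0$ is smooth off $Z_0$, up to a null set, and satisfies (6) with some constant $\kappa_1$.

Fix a smooth $\varphi$ supported in $(-2,2)$ and equal to 1 on $[-1,1]$. For $\delta>0$ and $j\in\mathbb Z$ put

$$g_j(t)=\varphi(t/\delta)F_0(t+\delta j).$$

Call $j$ *rough* if $\operatorname{dist}(\delta j,Z_0)\le2\delta$, and *full* if this distance is less than $\delta$. Let $j_1<j_2<\cdots$ be the rough indices. Each is within distance 2 of a full index, so at least $(l-2)/5$ of the first $l$ are full. If $Z_0$ is infinite, partial summation therefore gives

$$\Sigma(\delta):=\sum_{l:\ j_l\text{ full}}\frac1l\to\infty\quad\text{as }\delta\to0. \tag{7}$$

Fix $\delta$. For a small $\eta>0$ and $u\in(0,\eta)$, put $Y(j,k)=Y_j(k)=g_j(u+\eta k)$. Terms $O(1)$ below are bounded as $\eta\to0$. For almost every $u$, (5) and (6) give

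$$\|\hat Y\|_1\le C\kappa_1\log(1/\eta)+O(1).$$

If $j$ is not rough, then $g_j$ is smooth and $\|\hat Y_j\|_1=O(1)$. Only finitely many $g_j$ are nonzero. Remove the rows that are not rough, apply Theorem 1 in the variable dual to $j$, and integrate over the other variable. We obtain

$$\sum_l\frac{\|\hat Y_{j_l}\|_1}l\le C\kappa_1\log(1/\eta)+O(1). \tag{8}$$

Let $j$ be full. Since $Z$ is nowhere dense, there are $t_0$, $\gamma>0$, and an integer $\alpha$ with the following properties: $g_j=\alpha$ almost everywhere on $(t_0-2\gamma,t_0)$; $g_j$ is integer-valued on $(t_0,t_0+\gamma)$; and the subset $E_j$ of the latter interval on which $g_j\ne\alpha$ has positive measure.

For $u$ uniform on $(0,\eta)$, the Riemann sum $\eta\,\#\{k:u+\eta k\in E_j\}$ tends to $|E_j|$ in probability. Thus $u$ can be chosen, outside all the exceptional null sets, so that these counts are at least $|E_j|/(2\eta)$ for all full $j$. Then the first $|E_j|/(2\eta)$ nonzero terms of the sequence

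$$k\mapsto\varphi\big((u+\eta k-t_0)/\gamma\big)\,(Y_j(k)-\alpha)$$

have modulus at least 1. The first factor has Fourier–Stieltjes norm at most $C$. Theorem 1 now gives

$$\|\hat Y_j\|_1\ge c\log(1/\eta)-O(1).$$

Insert this in (8) and let $\eta\to0$. We find $\Sigma(\delta)\le C\kappa_1$ for every $\delta$. By (7), $Z_0$ is finite. ■

*Lemma 3:* Let $\Delta$ be an abelian group and $F:\mathbb R\times\Delta\to\mathbb Z$. Suppose that there are functions $F_l$, continuous in the first variable, such that $\kappa(F_l)\le\kappa_0$ and $F_l(\cdot,z)\to F(\cdot,z)$ in $L^2$ for every $z$. Then the jump function

$$J(t,z)=F(t+,z)-F(t-,z)$$

satisfies $\|J\|_{(1)}\le C\kappa_0$.

*Proof:* By Lemma 2 we may take each $F(\cdot,z)$ to be a right continuous step function. Its averages over $[t,t+\epsilon]$ are pointwise limits of the same averages of $F_l$, and they tend pointwise to $F$ as $\epsilon\to0$. Hence $\kappa(F)\le\kappa_0$, and the same holds for $F(t-,z)$. For $j\in\mathbb Z$,

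$$F(t+j\epsilon,z)\to F(t-,z)+J(t,z)1_{\{j\ge0\}}\quad\text{as }\epsilon\downarrow0.$$

Therefore $J(t,z)1_{\{j\ge0\}}$ has $\kappa\le2\kappa_0$ on $\mathbb R\times\Delta\times\mathbb Z$. The Riesz projection, whose multiplier is $1_{\{j\ge0\}}$, has $L^q$ norm at least $c/(q-1)$. Testing on products of polynomials in separate variables gives $\|J\|_{(q)}\le C\kappa_0$. Let $q\downarrow1$ for each test polynomial. ■

*Theorem 4:* Let $G=\mathbb R\times G'$ be a second countable locally compact abelian group. Let $f:G\to\mathbb Z$ be a nonzero $L^2$ limit of continuous functions with $\kappa\le\kappa_0$. Then $G'$ has a compact open subgroup $\Omega$ such that $f$ is almost everywhere a finite signed sum of indicators of sets $[t,t')\times(z+\Omega)$.

*Proof:* Fix a countable dense subgroup $\Delta\subset G'$. With $\varphi$ as above, put $h=\varphi'*f$, where the convolution is in the real variable.

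After passing to a subsequence of the approximating functions, Lemma 3 applies to $F(t,z)=f(t,y+z)$, $z\in\Delta$, for almost every $y$. By Theorem 2 its jump function $J$ is a signed sum of at most $L=L(C\kappa_0)$ indicators of cosets of subgroups $\Phi_i\subset\mathbb R\times\Delta$. On each line we regard $J$ as a sum of point masses, so that $\varphi'*F=\varphi*J$.

Write $J=J^0+J^1$, where $J^1$ collects the terms for which $\Phi_i$ contains some $(a_i,0)\ne0$. On each line $J^0$ has finite support. Hence $\varphi*J^1=\varphi'*F-\varphi*J^0$ vanishes at infinity on that line. It is annihilated by the product of the difference operators with steps $a_i$, each of which is injective on functions vanishing at infinity. Thus $\varphi*J^1=0$.

Each remaining $\Phi_i$ is the graph of a homomorphism from a subgroup $\Delta_i\subset\Delta$ into $\mathbb R$. Extend it to a homomorphism $\tau_i$ on $\Delta$. Then

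$$h(t,y+z)=\sum_i\pm\varphi(t-s_i-\tau_i(z))\,1_{z_i+\Delta_i}(z),\qquad z\in\Delta. \tag{9}$$

The $i$th term is $\Phi_i$-invariant and has Fourier–Stieltjes norm at most $C$.

Average the left side of (9) over $y$ against a continuous compactly supported probability density. The result is a continuous function on $G$, of Fourier–Stieltjes norm at most $CL$ on a dense subgroup and hence on $G$. By the Bochner–Eberlein theorem [20, Sec. 1.9], its Plancherel transform has $L^1$ norm at most $CL$. Let the density run through an approximate identity. Fatou's lemma shows that the transform of $h$ is integrable. Hence $h$ has a version $\tilde h\in C_0(G)$.

Fix $y$ for which (9) holds and $h=\tilde h$ on $\mathbb R\times(y+\Delta)$. The terms of (9) with relatively compact $\Phi_i$ have relatively compact support. By Lemma 1 the other terms add up to zero. A relatively compact $\Phi_i$ lies in $\{0\}\times\Delta$. Consequently

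$$\tilde h(t,z)=\sum_{j}\varphi(t-t_j)c_j(z),\qquad z\in y+\Delta, \tag{10}$$

with finitely many distinct $t_j$ and with integer-valued $c_j$ of relatively compact support.

The translates $\varphi(\cdot-t_j)$ are linearly independent, so each $c_j(z)$ is a fixed finite linear combination of values $\tilde h(t,z)$. Thus $c_j$ extends to a continuous, compactly supported, integer-valued function on $G'$, and (10) holds on all of $G$. The Fourier transform of $\varphi$ has only isolated zeros, and $f(\cdot,z)$ is integrable for almost every $z$. Therefore

$$f(t,z)=\sum_jc_j(z)1_{\{t\ge t_j\}}\quad\text{almost everywhere},\qquad\sum_jc_j=0.$$

Let $\Omega$ be the group of common periods of the $c_j$. It is open by uniform continuity. It is compact because some $c_j$ is nonzero and has compact support. ■

## IV. Partial Sums Convergent in Measure

The following theorem is the converse of (4).

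*Theorem 5:* For every $w$ there is $K(w)$ such that, in every dimension $p$, each finitely supported $m:\mathbb Z^p\to\mathbb Z$ with $w(m)\le w$ is a signed sum of at most $K(w)$ progressions.

We argue in an ultrapower over a free ultrafilter on the positive integers, using transfer, overspill, countable saturation, and Loeb measure [7]. Until the end of the proof, $a=O(b)$ means that $a/b$ is limited, and $a=o(b)$ means that $a/b$ is infinitesimal. We write $a\asymp b$ if $a=O(b)$ and $b=O(a)$, and $\operatorname{st}$ for the standard part.

Let $\Gamma={}^*\mathbb Z^p$; the dimension may be unlimited. "Finite" means of standard finite size, but a progression may have unlimited length. Let $\mathcal W$ be the set of internal functions $m:\Gamma\to{}^*\mathbb Z$ with hyperfinite support and limited $w(m)$. It is an additive group and contains the finite signed sums of progressions. By (3), the numbers $\|m\|_1$, $\|m\|_2^2$, and $|\operatorname{supp}m|$ have the same order for $m\in\mathcal W$.

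Nonzero $d,d'\in\Gamma$ are *commensurable* if $ld=l'd'$ for some nonzero standard integers $l,l'$. By splitting progressions into residue classes, any finite signed sum of progressions can be written

$$g=g_1+\dots+g_r, \tag{11}$$

where $g_i$ is a finite signed sum of progressions with difference $d_i$, and the $d_i$ are pairwise incommensurable.

*Lemma 4:* Let $g$ be as in (11), let $U$ be unlimited, and let $v$ be standard. Suppose that $\mu\{|\hat g|>s\}\le v/s$ for all $s\ge U$. Then all but at most $\pi v$ of the $g_i$ satisfy $\|g_i\|_1=O(U)$. Moreover, $\|g-g'\|_1=O(U)$ for a signed sum $g'$ of at most $K_0(v)$ progressions, where $K_0(v)$ depends only on $v$.

*Proof:* The function $u_i=g_i-g_i(\cdot-d_i)$ has finite support, and

$$\hat g_i(x)=\frac{\hat u_i(x)}{1-e(d_i\cdot x)}. \tag{12}$$

Let $A_i$ be the countable group generated by this support, and put $\Gamma_i=\{jd_i:j=O(U)\}$. Let $\bar A_i$ be the image of $A_i$ in $\Gamma/\Gamma_i$. Define $\bar u_i$ on $\bar A_i$ by summing $u_i$ over cosets. We first show that

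$$\sum_i\|\bar u_i\|_{(1)}\le\pi v. \tag{13}$$

By saturation, choose $V$ such that $U=o(V)$, and such that $V=o(|j|)$ whenever $jd_i\in A_i\setminus\Gamma_i$ for some $i$. Let $\nu$ be the Loeb measure of $V\mu$. Let $B_i$ be the set of $x$ with $d_i\cdot x\equiv t/V\pmod1$ for some limited $t$.

Restrict $t$ to a standard bounded interval, and take $x$ uniform on the corresponding internal set. For $a\in A_i$, the mean of $e(a\cdot x)$ is zero if $a\notin{}^*\mathbb Zd_i$. It is infinitely close to 1 if $a\in\Gamma_i$, and it is infinitesimal in the remaining case. Thus the character $\chi(a)=\operatorname{st}e(a\cdot x)$ has the Haar distribution on the dual of $\bar A_i$. This holds for every interval. Hence the image of $\nu|_{B_i}$ under $x\mapsto(\operatorname{st}t,\chi)$ is the product of Lebesgue measure and Haar measure.

For $i\ne j$ we have $\nu(B_i\cap B_j)=0$. Indeed, by incommensurability we may interchange $i$ and $j$, if necessary, so that no nonzero standard multiple of $d_j$ lies in ${}^*\mathbb Zd_i$. Then $\operatorname{st}e(d_j\cdot x)$ is uniform on the circle for $x$ as above, whereas it equals 1 on $B_j$.

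By (12), $\hat g_j=o(V)$ off $B_j$. Therefore, almost everywhere on $B_i$,

$$\operatorname{st}\frac{|\hat g(x)|}V=\frac{|\sum_a\bar u_i(a)\chi(a)|}{2\pi|\operatorname{st}t|}.$$

The right side exceeds 1 on a set of measure $\|\bar u_i\|_{(1)}/\pi$. Since $\nu\{|\hat g|>V\}\le v$, this proves (13). In particular, at most $\pi v$ of the integer-valued functions $\bar u_i$ are nonzero.

By Theorem 2, each nonzero $\bar u_i$ is a signed sum of at most $L(\pi v)$ indicators of cosets $b+\Phi$. By Lemma 1, applied to the discrete group $\bar A_i$, the terms with infinite $\Phi$ can be discarded.

Let $\Phi$ have finite order $l$. The group $\{a\in\Gamma:la\in{}^*\mathbb Zd_i\}$ equals ${}^*\mathbb Zd'$, where $d'=d_i/l'$ for some divisor $l'$ of $l$. Hence $\Phi$ is contained in the cyclic group of order $l'$ generated by $d'$ modulo $\Gamma_i$. It must equal that group, and $l'=l$. It follows that $1_{b+\Phi}$ is obtained from the indicator of the half-line $\{b+jd':j\ge0\}$ by differencing with step $d_i$ and summing over cosets of $\Gamma_i$.

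Let $g_i'$ be the corresponding signed sum of half-lines, with $g_i'=0$ if $\bar u_i=0$. The difference of $g_i-g_i'$ with step $d_i$ has finite support and sum zero on each coset of $\Gamma_i$. It is therefore the difference of a finite signed sum $g_i''$ of progressions of length $O(U)$. The function $g_i-g_i'-g_i''$ has period $d_i$ and vanishes when $k\cdot d_i$ is sufficiently negative, so it is zero.

Thus $\|g_i-g_i'\|_1=O(U)$, and $g_i'$ has hyperfinite support. Cutting all its half-lines at one sufficiently large value of $k\cdot d_i$ turns them into progressions and leaves $g_i'$ unchanged. Take $g'=\sum_ig_i'$. ■

In the next two lemmas $T$ is unlimited, and $\lambda$ is the Loeb measure of counting measure divided by $T$.

*Lemma 5:* Let $m\in\mathcal W$ with $\|m\|_1\asymp T$. There are $d\ne0$ and a finite signed sum $g$ of progressions with difference $d$ and length $O(T)$ such that $\|g\|_1\asymp T$, and $m=g$ almost everywhere $(\lambda)$ on every progression with difference $d$ and length $O(T)$.

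*Proof: Step 1: a subgroup carrying part of $m$.* Take $s=\epsilon T$ in (3), with $\epsilon$ small and standard. At least half of $\int|\hat m|^2d\mu$ then comes from $\{|\hat m|>s\}$, so $\int|\hat m|^4d\mu\asymp T^3$. Since $m$ is bounded, Theorem 3a applies to its support. It gives $Q\subset\operatorname{supp}m$ with $|Q|\asymp T$ and $|lQ-lQ|=O(T)$ for standard $l$.

Only countably many cosets of the group generated by $Q-Q$ meet $\operatorname{supp}m$ in positive measure. Let $H$ be the group generated by these cosets. Then $m_H=m1_H$ is a nonzero element of $L^2(\lambda)$, and $m=0$ almost everywhere on each other coset of $H$. We can write $H=\bigcup_lH_l$ with internal symmetric sets satisfying

$$0\in H_l,\qquad |H_l|=O(T),\qquad H_l+H_l\subset H_{l+1}.$$

*Step 2: a locally compact completion.* For $a\in H$ put

$$\rho(a)=\|m_H(\cdot+a)-m_H\|_{L^2(\lambda)}.$$

Define $\rho_l$ in the same way from $m_l=m1_{H_l}$. Since $m_l\to m_H$, we have $\rho_l\to\rho$ uniformly. Also $\rho_l=\sqrt2\|m_l\|_{L^2(\lambda)}$ outside $H_{l+1}$. Hence every sufficiently small $\rho$-ball about zero lies in some $H_l$.

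Each $H_l$ is totally bounded for $\rho$. To prove this, let $\Pi$ be the projection onto functions whose transforms vanish outside $E=\{|\hat m|>\epsilon T\}$. It commutes with translations, and (3) gives $\|m-\Pi m\|_2^2\le2w(m)\epsilon T$. The operator $1_{H_j}\Pi$ has squared Hilbert–Schmidt norm $|H_j|\mu(E)=O(1)$. It can therefore be approximated, to any standard accuracy, by operators of finite rank.

Since $\epsilon$ is arbitrary, the functions $1_{H_j}m(\cdot+a)$, $a\in\Gamma$, form a totally bounded subset of $L^2(\lambda)$ for each $j$. For $a\in H_l$ and $j>l$, such a function is within $\|m_H-m_{j-1}\|_{L^2(\lambda)}$ of $m_H(\cdot+a)$. This proves total boundedness.

The completion $G$ of $H/\{\rho=0\}$ is thus a second countable locally compact abelian group. Let $\iota:H\to G$ be the natural map. Each $\rho_l$ is the standard part of an internal function, so an internal set fits between any two small concentric balls. Taking finite unions gives, for a compact set $E$ and an open set $E'\supset E$ in $G$,

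$$\iota^{-1}(E)\subset A\subset\iota^{-1}(E')\quad\text{for some internal }A\text{ with }|A|=O(T). \tag{14}$$

Hence $\iota$ is measurable, and the image of $\lambda$ is a nonzero Radon measure. It is invariant under a dense subgroup, so it is a Haar measure.

The group $G$ has no compact open subgroup. By (14), the preimage of one would be a hyperfinite subgroup of $\Gamma$, hence $\{0\}$, and yet it would have positive measure. The structure theorem for locally compact abelian groups [12, (24.30)] now gives $G=\mathbb R\times G'$.

*Step 3: the limit function.* Take an internal set $B$ between $\{\rho<\epsilon/2\}$ and $\{\rho<\epsilon\}$. It has positive measure. On $H$ put

$$m_B(x)=\operatorname{st}\frac1{|B|}\sum_{b\in B}m(x+b).$$

Then $\|m_B-m_H\|_{L^2(\lambda)}\le\epsilon$ and $\kappa(m_B)\le C\operatorname{st}w(m)$. By the Cauchy–Schwarz inequality,

$$|m_B(x+a)-m_B(x)|\le\rho(a)\lambda(B)^{-1/2}.$$

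So $m_B$ comes from a continuous function on $G$, with the same bound on $\kappa$. Letting $\epsilon\to0$, we find that $m_H=f\circ\iota$ almost everywhere, where $f$ satisfies the hypothesis of Theorem 4. Let $\Omega$ be the subgroup given by that theorem.

*Step 4: return to progressions.* Let $H^0=\iota^{-1}(\mathbb R\times\Omega)$, and let $\tau:H^0\to\mathbb R$ be the first coordinate. Its range is dense, and it maps $\lambda$ to a positive multiple of Lebesgue measure. By (14) there is an internal $A$ with

$$\tau^{-1}[0,1]\subset A\subset\tau^{-1}(-0.1,1.1).$$

Then $|A+A|\le2.5|A|$. By Theorem 3b, $A$ lies in a progression with at most $1.6|A|$ terms. Let $d$ be its difference.

For $|j|\le0.3|A|$, the sets $A$ and $A+jd$ must intersect. Thus $jd\in A-A$ and $|\tau(jd)|\le1.2$. Since $A$ contains zero and generates $H^0$, we obtain $H^0=\{jd:j=O(T)\}$. The map $j\mapsto\tau(jd)$ is additive and bounded for $|j|\le0.3|A|$. It therefore vanishes for $j=o(T)$ and is a nonzero multiple of $\operatorname{st}(j/T)$.

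The preimage of each set $[t,t')\times(z+\Omega)$ is consequently, up to a null set, a progression in $H$ with difference $d$ and length $O(T)$. Theorem 4 gives a finite signed sum $g$ of such progressions with $m_H=g$ almost everywhere. Finally, every progression with difference $d$ and length $O(T)$ lies in one coset of $H$. On cosets other than $H$, both $m$ and $g$ vanish almost everywhere. ■

*Lemma 6:* If $m\in\mathcal W$ and $\|m\|_1=T$, then $\|m-g\|_1=o(T)$ for some finite signed sum $g$ of progressions.

*Proof:* Put $m^{(0)}=m$. As long as $\|m^{(i-1)}\|_1\asymp T$, apply Lemma 5 to $m^{(i-1)}$, obtaining $d_i$ and $g_i$, and put $m^{(i)}=m^{(i-1)}-g_i$. We must show that this process stops.

Call a progression with difference $d_j$ and length $O(T)$ a $j$-progression. We claim that the $d_j$ are pairwise incommensurable, and that $m^{(i)}$ vanishes almost everywhere on each $j$-progression for $j\le i$.

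Assume this up to $i-1$. If $d_i$ were commensurable with an earlier $d_j$, each $i$-progression would be covered by finitely many $j$-progressions. Then $g_i=0$ almost everywhere, which is false. Next, the intersection of an $i$-progression and a $j$-progression is empty or is a progression. If it had length of order $T$, its difference would be a limited multiple of both $d_i$ and $d_j$. Hence these intersections are null, and the claim follows for $i$.

Suppose $r$ steps have been made, and put $g=g_1+\dots+g_r$ and $u=m-g$. For $i\le r$ and standard $\epsilon>0$, average $u$ over the progression $\{jd_i:0\le j<\epsilon T\}$. By the claim, the average has infinitesimal supremum norm. Its $\ell^1$ norm is $O(T)$, so its squared $\ell^2$ norm is $o(T)$. The transform of the averaging kernel has modulus at least $1/2$ on

$$E_i=\{x:\operatorname{dist}(d_i\cdot x,{}^*\mathbb Z)\le1/(4\epsilon T)\}.$$

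By Parseval's identity, $\int_{E_i}|\hat u|^2d\mu=o(T)$.

Let $w$ be a standard bound for $w(m)$, and let $s\asymp T$. By (12), $\{|\hat g|>s\}\subset\bigcup_iE_i$ when $\epsilon$ is small enough. Therefore

$$\mu\{|\hat g|>s\}\le\mu\{|\hat m|>s/2\}+o(1/T)\le3w/s.$$

The set on the left is empty when $s/T$ is unlimited. By overspill, the bound $3w/s$ holds for all $s\ge U$, for some unlimited $U=o(T)$. Since every $\|g_i\|_1\asymp T$, Lemma 4 gives $r\le3\pi w$. ■

*Proof of Theorem 5:* Suppose the theorem fails for $w$. Take counterexamples requiring more and more progressions. Their ultraproduct is a function $m\in\mathcal W$ with $w(m)\le w$ that is not a finite signed sum of progressions.

Among the signed sums of at most $K_0(2w)$ progressions, choose $g_0$ minimizing $T=\|m-g_0\|_1$. A single point is a progression, so $T$ is unlimited. Lemma 6, applied to $m-g_0$, gives a finite signed sum $g$ with $\|m-g\|_1=o(T)$.

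Choose an unlimited $U=o(T)$ with $U\ge2\|m-g\|_1$. By (3), $\mu\{|\hat g|>s\}\le2w/s$ for $s\ge U$. Lemma 4 gives a signed sum $g'$ of at most $K_0(2w)$ progressions with $\|m-g'\|_1=O(U)=o(T)$. This contradicts the choice of $g_0$. ■

We return to standard notation. The next lemma is a form of Stein's continuity principle [21], with a sign condition added for use in classification.

*Lemma 7:* Let $\Lambda_l$ be finite subsets of $\mathbb Z^p$ with $w(\Lambda_l)$ unbounded. There are a nonzero $h\in L^1$ with $\int h\,d\mu=0$ and a subsequence along which $|S_{\Lambda_l}h|\to\infty$ in measure. If the sets are symmetric, $h$ can be chosen real and such that, along this subsequence,

$$\limsup\int h\operatorname{sign}(S_{\Lambda_l}h)\,d\mu\le0. \tag{15}$$

*Proof:* For a nonempty set $\Lambda$, choose a bounded $f$ with $\|f\|_1\le1$ and a level $s$ such that $E=\{|S_\Lambda f|>s\}$ satisfies $s\mu(E)\ge w(\Lambda)/5$. If $\Lambda$ is symmetric, $f$ can be taken real. Given $A,B>1$, put

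$$u=\frac{AB}s\sum_{i\le\lceil A/\mu(E)\rceil}\xi_if(\cdot-y_i),$$

where the $\xi_i$ are standard normal, the $y_i$ are uniform on $\mathbb T^p$, and all are independent. The expectation of $\|u\|_1$ is at most $5AB(A+1)/w(\Lambda)$. A fixed $x$ belongs to some $E+y_i$ with probability at least $1-e^{-A}$. Conditioning on the $y_i$ gives

$$P\{|S_\Lambda u(x)|\le B\}\le e^{-A}+2/A.$$

Apply Markov's inequality, and then subtract the mean of $u$. We conclude that, for any $B$ and $\epsilon>0$, all sets with sufficiently large $w(\Lambda)$ admit a bounded $u$ with

$$\int u\,d\mu=0,\qquad\|u\|_1\le\epsilon,\qquad\mu\{|S_\Lambda u|\le B\}\le\epsilon.$$

Start with a bounded real $h_0$ of mean zero and $L^1$ norm 1. Choose increasing indices $l_j$ and such functions $u_j$ successively. With $S_j=S_{\Lambda_{l_j}}$ and $h_j=h_{j-1}+u_j$, require that

$$\|u_j\|_1\le\frac{4^{-j}}{1+\sum_{i<j}|\Lambda_{l_i}|},\qquad\mu\{|S_ju_j|\le j\|h_{j-1}\|_2+j+1\}\le\frac1j.$$

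In the real case, replace $u_j$ by $-u_j$ if necessary so that $\int h_{j-1}\operatorname{sign}(S_ju_j)\,d\mu\le0$.

Let $h=\lim h_j$ in $L^1$. Then $\|h\|_1\ge2/3$ and $|S_j(h-h_j)|\le1$. By Chebyshev's inequality, $|S_jh_{j-1}|\le j\|h_{j-1}\|_2$ outside a set of measure at most $j^{-2}$. Thus, outside a set of measure at most $2/j$, we have $|S_jh|>j$ and, in the real case, $\operatorname{sign}S_jh=\operatorname{sign}S_ju_j$. Both assertions follow. ■

*Theorem 6:* Let finite sets $\Lambda_n$ exhaust $\mathbb Z^p$. The following are equivalent.

a) $S_{\Lambda_n}f\to f$ in measure for every $f\in L^1(\mathbb T^p)$.

b) $\sup_nw(\Lambda_n)<\infty$.

c) $p=1$, and there is $K$ such that every $1_{\Lambda_n}$ is a signed sum of at most $K$ progressions.

*Proof:* Lemma 7 shows that a) implies b). Conversely, $S_{\Lambda_n}$ eventually fixes each trigonometric polynomial, and these are dense in $L^1$, so b) implies a). By (4), c) implies b).

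Under b), Theorem 5 supplies $K$. In particular, each $\Lambda_n$ is covered by $K$ straight lines. If $p\ge2$, then $\Lambda_n$ eventually contains a square grid with $K+1$ points on a side. This grid cannot be covered by $K$ lines. Hence $p=1$. ■

## V. Pattern Recognition Procedures

*Theorem 7:* Assume (1). Procedure (2) is Bayes risk consistent for all prior probabilities and all class densities if and only if condition c) of Theorem 6 holds. If that condition fails, there are two class densities for which, with prior probabilities $1/2$,

$$R^*=0\qquad\text{and}\qquad\limsup_{n\to\infty}ER(\psi_n)\ge\tfrac12. \tag{16}$$

*Proof:* Denote expression (2) by $s_{n,i}(x)$. Its mean is $p_iS_{\Lambda_n}f_i(x)$. Since $\int D_n^2(x-y)\,d\mu(x)=|\Lambda_n|$ for every $y$, any class density satisfies

$$E\int(s_{n,i}-p_iS_{\Lambda_n}f_i)^2d\mu\le|\Lambda_n|/n\to0. \tag{17}$$

If c) holds, Theorem 6 and (17) show that $s_{n,i}\to p_if_i$ in measure, jointly in $x$ and the learning sequence. Moreover,

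$$R(\psi_n)-R^*\le\int\min\Big\{2\max_i|s_{n,i}-p_if_i|,\ \sum_ip_if_i\Big\}d\mu.$$

Consistency follows by dominated convergence.

If c) fails, then $w(\Lambda_n)$ is unbounded. Take the real $h$ of Lemma 7 and put

$$f_1=2h^+/\|h\|_1,\qquad f_2=2h^-/\|h\|_1,\qquad p_1=p_2=\tfrac12.$$

These are densities because $h$ has mean zero. Their product vanishes, so $R^*=0$. Code the two decisions by $+1$ and $-1$. Every decision function then has risk

$$R(\psi)=\frac12-\frac1{2\|h\|_1}\int h\psi\,d\mu.$$

By (17), $s_{n,1}-s_{n,2}-S_{\Lambda_n}h/\|h\|_1$ tends to zero in integrated mean square. Along the subsequence of Lemma 7, $\psi_n$ therefore equals $\operatorname{sign}S_{\Lambda_n}h$ outside a set whose expected measure tends to zero. Now (15) gives (16). ■

For example, in dimension one the usual sets $\{|k|\le q(n)\}$ give consistency for all densities when $q(n)\to\infty$ and $q(n)/n\to0$. So do their unions with $\{k\text{ even}:|k|\le q'(n)\}$ when $q'(n)/n\to0$.

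*Theorem 8:* Let $p\ge2$ and assume (1).

a) For the modified procedure, (16) holds for some pair of class densities.

b) If, in addition, the sets $\Lambda_n$ are nested and increasing and $|\Lambda_n|=o(\sqrt n)$, the same is true of the original procedure.

*Proof:* Part a) is contained in Theorem 7. For b), the set $\Lambda_n$ changes only $o(\sqrt N)$ times for $N\le n\le2N$. Hence there are $n_l\to\infty$ such that $\Lambda_n=\Lambda_{n_l}$ whenever $|n-n_l|\le l\sqrt{n_l}$.

With $2n_l$ observations and equal priors, both class sizes lie in this range with probability tending to 1. On that event the original procedure coincides with (2) based on $\Lambda_{n_l}$. The sets $\Lambda_{n_l}$ exhaust $\mathbb Z^p$, so their weak norms are unbounded by Theorem 6. The second half of the preceding proof applies. ■

## VI. Final Remarks

Several ideas used above come from earlier work. Sets whose Fourier projection is of weak type were studied by Kwapień and Pełczyński [16] under the name of Marcinkiewicz sets. Theorem 1 was applied in several variables in succession, as in Lemma 2, by Petridis [19] and Hanson [11]. The passage from an ultraproduct of sets of small doubling to a locally compact group follows the approach of Hrushovski [13]. The removal of structured pieces one at a time follows the plan of Green and Sanders [10].

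Under (1), procedure (2) is consistent for square integrable class densities in every dimension, as in [8] and [24]. Theorem 8 shows that for $p\ge2$ some restriction on the densities is unavoidable. Our results concern nonrandom sets of frequencies and sharp truncation. They do not cover frequencies selected from the learning sequence, weighted sums such as Fejér means, or other orthonormal systems. For the original procedure, inconsistency is proved only under the extra conditions of Theorem 8b. The proof of Theorem 5 gives no explicit bound on $K(w)$.

## References

[1] P. J. Cohen, "On a conjecture of Littlewood and idempotent measures," *Amer. J. Math.*, vol. 82, pp. 191–212, 1960.

[2] L. Devroye, L. Györfi, and G. Lugosi, *A Probabilistic Theory of Pattern Recognition*. Springer, 1996.

[3] L. P. Devroye and T. J. Wagner, "Distribution-free consistency results in nonparametric discrimination and regression function estimation," *Ann. Statist.*, vol. 8, pp. 231–239, 1980.

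[4] R. E. Edwards and G. I. Gaudry, *Littlewood–Paley and Multiplier Theory*. Springer, 1977.

[5] C. Fefferman, "The multiplier problem for the ball," *Ann. of Math.*, vol. 94, pp. 330–336, 1971.

[6] R. D. Getsadze, "On divergence in measure of multiple Fourier series," *Soobshch. Akad. Nauk Gruzin. SSR*, vol. 122, 1986 (in Russian).

[7] R. Goldblatt, *Lectures on the Hyperreals*. Springer, 1998.

[8] W. Greblicki, "Pattern recognition procedures with nonparametric density estimates," *IEEE Trans. Syst., Man, Cybern.*, vol. SMC-8, pp. 809–812, 1978.

[9] W. Greblicki and M. Pawlak, "A classification procedure using the multiple Fourier series," *Inform. Sci.*, vol. 26, pp. 115–126, 1982.

[10] B. Green and T. Sanders, "A quantitative version of the idempotent theorem in harmonic analysis," *Ann. of Math.*, vol. 168, pp. 1025–1054, 2008.

[11] B. Hanson, "Littlewood's problem for sets with multidimensional structure," *Int. Math. Res. Not.*, 2021.

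[12] E. Hewitt and K. A. Ross, *Abstract Harmonic Analysis*, vol. I. Springer, 1963.

[13] E. Hrushovski, "Stable group theory and approximate subgroups," *J. Amer. Math. Soc.*, vol. 25, pp. 189–243, 2012.

[14] A. Kolmogoroff, "Sur les fonctions harmoniques conjuguées et les séries de Fourier," *Fund. Math.*, vol. 7, pp. 24–29, 1925.

[15] S. V. Konyagin, "Divergence with respect to measure of multiple Fourier series," *Mat. Zametki*, vol. 44, pp. 196–201, 1988 (in Russian).

[16] S. Kwapień and A. Pełczyński, "Absolutely summing operators and translation invariant spaces of functions on compact abelian groups," *Math. Nachr.*, vol. 94, pp. 303–340, 1980.

[17] V. Lebedev and A. Olevskii, "Idempotents of Fourier multiplier algebra," *Geom. Funct. Anal.*, vol. 4, pp. 539–544, 1994.

[18] O. C. McGehee, L. Pigno, and B. Smith, "Hardy's inequality and the $L^1$ norm of exponential sums," *Ann. of Math.*, vol. 113, pp. 613–618, 1981.

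[19] G. Petridis, "The $L^1$-norm of exponential sums in $\mathbb Z^d$," *Math. Proc. Cambridge Philos. Soc.*, vol. 154, pp. 381–392, 2013.

[20] W. Rudin, *Fourier Analysis on Groups*. Interscience, 1962.

[21] E. M. Stein, "On limits of sequences of operators," *Ann. of Math.*, vol. 74, pp. 140–170, 1961.

[22] C. J. Stone, "Consistent nonparametric regression," *Ann. Statist.*, vol. 5, pp. 595–645, 1977.

[23] T. Tao and V. Vu, *Additive Combinatorics*. Cambridge Univ. Press, 2006.

[24] J. Van Ryzin, "Bayes risk consistency of classification procedures using density estimation," *Sankhyā*, Series A, vol. 28, 1966.
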